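\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[includefoot]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\Large\bf A logarithmic law for waiting times under local logit hospital choice --- with posted waits in large, high-volume planar cities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Equilibrium models of hospital choice rely on queuing formulas in which waiting time grows like $1/(1-\rho)$ as the utilization $\rho$ approaches one. We prove that a different law holds when patients see the exact current waits, even if each of them considers only a few nearby hospitals. The setting is a planar city with $n$ evenly spread M/M/$s$ facilities, multinomial logit choice on bounded and overlapping choice sets, no opting out, and patient volumes that are large relative to the sensitivity to waiting.

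For $\rho$ close to one and all $n\ge 1/(1-\rho)$, the least mean wait attainable by allocating the capacity has order $\ln\frac1{1-\rho}$. This needs no symmetry. In a translation invariant city with equal capacities the mean wait is $(2\pi\kappa)^{-1/2}\ln\frac1{1-\rho}$, with a relative error that vanishes when first $\rho\to1$ and then the volume grows. The constant $\kappa$ is an explicit function of the choice model.

\section{Introduction}

Patients avoid hospitals with long waits, and their choices determine where the waits are long. This feedback is usually modeled as an equilibrium between a random utility model and a queuing formula for each facility \cite{lee,marianov}. Van de Klundert, Cominetti, Liu and Kong \cite{source} characterize the equilibrium as the minimizer of a convex function and use it to assess health reforms in Shanghai. Uniqueness has since been proved for much more general preferences \cite{bhattacharya}.

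In these models patients react to expected waits. Each facility then absorbs its own random fluctuations, and its wait grows like $1/(1-\rho)$ in the utilization $\rho$. The discussion in \cite{source} points out that the current queue may be observable while the expected wait is hard to learn. Many hospitals post their waits, and there is evidence that patients respond \cite{dong}. We ask what replaces the queuing formula in that case.

Queuing theory answers this when every customer has access to the whole system. A fixed number of queues behave in heavy traffic like one pooled queue \cite{foschini}. If each customer compares two queues drawn uniformly from a very large system, the wait has order $\ln\frac1{1-\rho}$ \cite{mitzenmacher,hellemans}. Patients, however, compare a few hospitals near home. The mean field methods behind the logarithm need neighbourhoods that grow with the system (see the survey \cite{boor}), and bounded neighbourhoods have been studied by approximation \cite{gast}. Fluid models of logit choice among queues \cite{pender} leave out the fluctuations that are at issue here. We know of no earlier determination of the heavy traffic wait in a large planar system with bounded choice sets.

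We show that local choice in the plane is enough to obtain the logarithm. Our assumptions are multinomial logit (MNL) choice without opting out, exponential consultation times, exact posted waits, a high patient volume, a utilization close to one, and at least $1/(1-\rho)$ evenly spread facilities with overlapping choice sets. Theorem \ref{thm:order} determines the order of the best attainable wait in any such city. Theorem \ref{thm:sharp} identifies the constant, in the limit of high volume, for translation invariant cities with equal capacities.

The proofs enclose the queues between two appointment systems. The stationary waits of an appointment system form a random surface that is constrained to be nonnegative, and its energy is built from the expected utility function used in \cite{source}. The logarithm is then a case of what statistical mechanics calls entropic repulsion. The closest results there are those of Velenik \cite{velenik}, who obtains the logarithmic order for surfaces with uniformly convex pair interactions in a weak external field, and of Bolthausen, Deuschel and Giacomin \cite{bdg} on the maximum of the Gaussian surface. They do not apply here: our interaction grows only linearly, and need not be even, pairwise or translation invariant.

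Section 2 states the model and the results, Section 3 illustrates their magnitude, and Section 4 discusses their limits.

\section{Models and Waiting Time Laws}

Let $I=\{1,\dots,n\}$ be the set of facilities. Facility $i$ has $s_i\le s$ doctors and one first come first served queue. Consultations are exponential with rate $\mu_i/s_i$, so that $\mu_i$ is the capacity. The facility posts the time $V_i(t)$ that a patient who joins at time $t$ would wait until her consultation starts.

Patients of type $k$, in a finite set $K$, arrive in independent Poisson streams of rate $\lambda_k$ and consider a nonempty set $A_k\subseteq I$. Facing waits $w$, such a patient joins the facility $i\in A_k$ that maximizes $\bar u^k_i-\alpha_kw_i+\xi_i$, where $\alpha_k>0$ and the $\xi_i$ are independent standard Gumbel variables. Write $p^k$ for her choice probabilities when all waits are equal. The choice probabilities and the patient flows are
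\[
\pi_i^k(w)=\frac{p_i^ke^{-\alpha_kw_i}}{\sum_{j\in A_k}p_j^ke^{-\alpha_kw_j}},\qquad
x_i(w)=\sum_{k:\,i\in A_k}\lambda_k\pi_i^k(w).
\]
Put $\Lambda=\sum_k\lambda_k$ and $\rho=\Lambda/\sum_i\mu_i$. We call $\mu$ \emph{admissible} if
\begin{equation}\label{adm}
\sum_{i\in J}\mu_i>\sum_{k:\,A_k\subseteq J}\lambda_k\qquad(\forall\,\emptyset\ne J\subseteq I).
\end{equation}
This adapts the non-saturation condition of \cite{source} to restricted choice sets.

The system starts empty. Take the expected wait of a patient arriving at time $t$ and average it over $t\in[0,T]$. We write $\underline w$ and $\overline w$ for the lower and upper limits of this average as $T\to\infty$.

\medskip
Our main tool is an auxiliary \emph{appointment system}. In it, the facilities offer slots at the points of independent Poisson processes of rates $\mu_i$, and facility $i$ posts the time $W_i(t)$ until its first unbooked slot. Patients choose as before and book that slot. A slot that is not booked in time is lost. Thus $W_i$ decreases at unit speed, and jumps up by an independent exponential amount of rate $\mu_i$ at each booking and whenever it reaches zero. Define
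\[
S_k(w)=\frac{\lambda_k}{\alpha_k}\ln\sum_{i\in A_k}p_i^ke^{-\alpha_kw_i},\qquad
\Psi(w)=\sum_{i}\mu_iw_i+\sum_kS_k(w),\qquad
Z(\mu)=\int_{\RR^n_+}e^{-\Psi(w)}dw .
\]
Up to a constant, $S_k$ is the flow of expected utility to type $k$, measured in time. The function $\Psi$ is convex, and the classical gradient identity for expected utility \cite{williams,source} reads $\partial_i\Psi=\mu_i-x_i$.

\begin{theorem}\label{thm:law}
$Z(\mu)$ is finite if and only if $\mu$ is admissible. In that case $f=e^{-\Psi}/Z$ is a stationary density of $W$ on $\RR^n_+$. Started without bookings, $W(t)$ is stochastically increasing in $t$ and its law converges to $f$ in total variation. The two systems can be coupled so that $V(t)\le W(t)$ for all $t$.
\end{theorem}

For one facility, this type of density goes back to Baccelli and H\'ebuterne \cite{baccelli}. It is also akin to the product forms for skill based service \cite{adan}. All proofs are given in Appendix A.

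\medskip
We now add geography. Divide a square into $L\times L$ cells, with or without periodic boundary. The distance between two facilities is the number of grid steps between their cells. Fix $D\ge2$ and reference values $\lambda,\alpha>0$. The system is a \emph{planar city} with parameters $(D,\lambda,\alpha)$ if the following hold.
\begin{itemize}
\item[(P1)] Each cell contains between $1$ and $D$ facilities, and each facility is considered by between $1$ and $D$ types.
\item[(P2)] Each $A_k$ has diameter at most $D$, and $p_i^k\ge1/D$ for $i\in A_k$. The ratios $\lambda_k/\lambda$ and $\alpha_k/\alpha$ lie in $[1/D,D]$.
\item[(P3)] Any two facilities in the same or in adjacent cells are joined by a chain of at most $D$ choice sets in which consecutive sets overlap.
\end{itemize}
Note that (P2) implies $|A_k|\le D$. The dimensionless ratio $\lambda/\alpha$ measures the patient volume.

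\begin{theorem}\label{thm:order}
For every $D$ there are $c,C,N_0>0$ with the following property. Let $\lambda/\alpha\ge N_0$. There is $\rho_0<1$, depending only on $D$, $s$ and $\lambda/\alpha$, such that in every planar city with parameters $(D,\lambda,\alpha)$, and for every $\rho\in[\rho_0,1)$ with $n\ge1/(1-\rho)$:
\begin{itemize}
\item[(a)] $Z$ has a minimizer among the admissible allocations of the total capacity $\Lambda/\rho$, and this allocation gives
\[
\overline w\le\frac{C}{\sqrt{\alpha\lambda}}\,\ln\frac1{1-\rho};
\]
\item[(b)] every admissible allocation of this total capacity gives
\[
\underline w\ge\frac{c}{\sqrt{\alpha\lambda}}\,\ln\frac1{1-\rho}.
\]
\end{itemize}
\end{theorem}

A planar city is \emph{homogeneous} if it has periodic boundary and one facility per cell, and its types are all the translates of a list of patterns. Pattern $a$ consists of a rate $\lambda_a$, a sensitivity $\alpha_a$ and a distribution $p^a$ on a finite subset of $\ZZ^2$. Let $\Cov(p^a)$ be the $2\times2$ covariance matrix of the location chosen under $p^a$, and set
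\[
\Gamma=\sum_a\lambda_a\alpha_a\Cov(p^a),\qquad\kappa=\sqrt{\det\Gamma}.
\]

\begin{theorem}\label{thm:sharp}
For every $D$ and $\delta\in(0,1)$ there is $N_0$ with the following property. Let $\lambda/\alpha\ge N_0$. There is $\rho_0<1$, depending only on $D$, $\delta$, $s$ and $\lambda/\alpha$, such that every homogeneous city with parameters $(D,\lambda,\alpha)$, equal capacities, $\rho\in[\rho_0,1)$ and $n\ge1/(1-\rho)$ satisfies
\[
\frac{1-\delta}{\sqrt{2\pi\kappa}}\,\ln\frac1{1-\rho}\ \le\ \underline w\ \le\ \overline w\ \le\ \frac{1+\delta}{\sqrt{2\pi\kappa}}\,\ln\frac1{1-\rho}.
\]
\end{theorem}

For comparison, suppose that the patients of this city react only to expected waits, and that each facility has one doctor. Equal flows then solve the equilibrium equations of \cite{source}, and the wait is $\rho/(\mu_i(1-\rho))$ whatever the choice model.

\medskip
\noindent{\sc Remark.} If patients may also opt out, the coupling $V\le W$ still holds, with $W$ the appointment system in which nobody opts out. The upper bounds in Theorems \ref{thm:order} and \ref{thm:sharp} therefore remain valid, with $\rho$ computed from potential demand and a zero wait for those who opt out. We make no such claim for the lower bounds.

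\medskip
\noindent{\bf Example 1 -- Two neighbours.} Let each pair of adjacent facilities be considered by a stream of rate $\lambda/2$, with sensitivity $\alpha$ and equal reference utilities. Then $\kappa=\alpha\lambda/8$, and the coefficient of the logarithm is $2/\sqrt{\pi\alpha\lambda}$.

\medskip
\noindent{\bf Example 2 -- A travel radius.} Let each cell generate patients at rate $\lambda$, with sensitivity $\alpha$ and equal reference utilities on the surrounding square of $(2m+1)^2$ facilities. Then $\kappa=\alpha\lambda\,m(m+1)/3$. The coefficient is roughly inversely proportional to the distance that patients are willing to travel.

\section{An Illustration for Urban China}

The following arithmetic indicates magnitudes only. Shanghai is not homogeneous, and we have not computed the thresholds $N_0$ and $\rho_0$.

In the data of \cite{source}, patients who perceive a severe disease almost never opt out. They number about $83.6$ million a year, for $1161$ facilities and $2088$ working hours. This gives $\lambda\approx34.5$ per facility per hour. Their sensitivity is $\alpha=0.0995$ per hour, so $\lambda/\alpha\approx350$.

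With these values and $m=1$ in Example 2, the coefficient $(2\pi\kappa)^{-1/2}$ is about $16$ minutes. The logarithmic expression and the M/M/1 formula cross near $\rho=0.97$. At $\rho=0.995$ they give $1.4$ and $5.7$ hours. One intervention studied in \cite{source} raises the sensitivity of these patients to $0.232$. In a homogeneous city without opting out, this leaves the equilibrium wait unchanged and lowers the logarithmic expression by about $35\%$.

\section{Discussion and Conclusion}

Under the assumptions of Theorem \ref{thm:sharp}, the parameters of the choice model enter the relation between utilization and waiting time itself. The proof explains why. Patients equalize the waits of neighbouring facilities, and overlapping choice sets pass this on. In the plane, the shortest wait in a district of $r\times r$ facilities then lies at most about $2(2\pi\kappa)^{-1/2}\ln r$ below the district average. Once $r^2$ is of order $1/(1-\rho)$, the district has enough spare capacity to keep its shortest wait near zero.

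The results have clear limits. We assume that posted waits are exact, and delayed information is known to cause oscillations \cite{pender}. The constant in Theorem \ref{thm:sharp} is identified only in the limit of high volume, and we prove no logarithmic upper bound for low volumes. Theorem \ref{thm:order}(a) needs capacity to be placed well. How much misallocation the logarithmic law tolerates is open, and so is its validity for general consultation times.

\section*{Appendix A: Proofs}

We use three standard facts, which can be found in \cite[Chapters 1 and 2]{bgvv}.
\begin{itemize}
\item \emph{Pr\'ekopa--Leindler.} Let $\tau\in(0,1)$ and let $F,G,H\ge0$ be measurable, with $H((1-\tau)w+\tau w')\ge F(w)^{1-\tau}G(w')^\tau$ for all $w,w'$. Then $\int H\ge(\int F)^{1-\tau}(\int G)^\tau$. In particular, marginals of log-concave functions are log-concave.
\item \emph{Gr\"unbaum.} If a real variable $X$ has a log-concave density, then $1/e\le\PP(X\ge\EE X)\le1-1/e$.
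\item \emph{Borell.} If $X$ has a log-concave density and $N$ is a seminorm with $\EE N(X)\le1$, then $\EE e^{c_*N(X)}\le2$ for a universal $c_*>0$.
\end{itemize}

\begin{proof}[\bf Proof of Theorem \ref{thm:law}]
\emph{Finiteness.} For $w\in\RR_+^n$ let $J_t=\{i:w_i>t\}$. Then $\Psi(w)$ differs by a bounded amount from
\[
\sum_i\mu_iw_i-\sum_k\lambda_k\min_{A_k}w=\int_0^\infty\Big(\sum_{i\in J_t}\mu_i-\sum_{k:\,A_k\subseteq J_t}\lambda_k\Big)dt .
\]
Under \eqref{adm} this is at least a positive multiple of $\max_iw_i$, so $f$ and its gradient decay exponentially. If \eqref{adm} fails for $J$, then $\Psi$ is bounded above on $\{t\mathbf 1_J:t\ge0\}+[0,1]^n$, and $Z=\infty$.

\emph{Stationarity.} Start $W$ with density $f$ and run it for a short time $t$. Two or more jumps occur with probability $O(t^2)$. Paths without a jump contribute the density
$e^{-\Lambda t}f(w+t\mathbf 1)=e^{-t\sum_i\mu_i}f(w)$.
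Paths whose only jump is a lost slot or a booking at $i$ contribute, up to $o(t)$ in $L^1$,
\[
t\mu_ie^{-\mu_iw_i}\Big[f(0,w_{-i})+\int_0^{w_i}e^{\mu_iz}(x_if)(z,w_{-i})\,dz\Big]=t\mu_if(w).
\]
The equality holds because $\partial_i(e^{\mu_iw_i}f)=x_ie^{\mu_iw_i}f$. Hence the transition kernels satisfy $\|fP_t-f\|_{TV}=o(t)$. Kernels contract this norm, so $\|fP_T-f\|_{TV}\le m\|fP_{T/m}-f\|_{TV}\to0$ as $m\to\infty$.

\emph{Convergence.} Let $\nu$ be the product of the exponential laws of rates $\mu_i$, which is the law of $W$ without bookings. Considering the event that nobody arrives gives $P_t(w,\cdot)\ge e^{-\Lambda t}\nu$ for all $t\ge\max_iw_i$. Since $\nu$ and $f$ are equivalent measures, the chain $P_1$ is $f$-irreducible and aperiodic. Such a chain converges in total variation to its invariant probability $f$ from $f$-almost every state \cite[Theorem 1]{tierney}, and hence from $\nu$. Contraction extends this to real times.

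\emph{Coupling.} By the memoryless property, $V_i$ evolves as follows \cite{baccelli}. While positive it decreases at unit speed. When it reaches zero one doctor becomes idle, and while it is zero each busy doctor becomes idle at rate $\mu_i/s_i$. It jumps by an independent exponential amount of rate $\mu_i$ whenever a patient joins and leaves no doctor idle. We realize each jump by moving $t+V_i$ to the first slot of facility $i$ strictly after it. This gives the right law, because $t+V_i(t)$ is nondecreasing and the construction has not inspected later slots. Give both systems the same slots and the same patients, with the same $\xi$.

The order $V\le W$ holds initially and is preserved between arrivals. Suppose that a patient joins queue $j$. If $V_j<W_j$, the next slot after $t+V_j$ is at most $t+W_j$. If $V_j=W_j$, then $j$ is also her best choice under $W$, and $t+W_j$ moves to the same next slot. The order is preserved in both cases, and also if she opts out of the queues.

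The same argument shows that two ordered appointment systems stay ordered. Comparing the systems started without bookings at times $0$ and $t_0>0$ shows that $W(t)$ dominates $W(t-t_0)$ stochastically.
\end{proof}

From now on the system is a planar city, $\mu$ is admissible, and $\sigma=(1-\rho)/\rho$. The spare capacity is $\sum_i\mu_i-\Lambda=\sigma\Lambda$. We first prove a comparison in the opposite direction.

\begin{lemma}\label{lem:reverse}
Let $W'$ be the appointment system, started without bookings, from which each patient is omitted independently with probability $q\in(0,1)$. There is a coupling in which the expected number of patients who join a queue $j$ with $V_j<W'_j$ during $[0,T]$ is at most $(2\sqrt{Ds\sigma}/q+o(1))\Lambda T$ as $T\to\infty$. In a homogeneous city with equal capacities, $\sqrt{Ds\sigma}$ can be replaced by $Ds\sigma$.
\end{lemma}

\begin{proof}
Use the same slots and patients as above. Let $\Delta(t)$ count, over all facilities $i$, the slots $z>t$ with $t+V_i\le z<t+W'_i$. Then $\Delta(0)=0$, and $\Delta$ does not increase between arrivals. A booking at $i$ adds one slot if $W'_i\ge V_i$, and none otherwise. Joining queue $j$ never adds a slot, and removes one if $0<V_j<W'_j$.

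Suppose that a patient books at $i$, thereby adding a slot, and joins a queue $j$ with $V_j>0$. If $i=j$, then $V_j<W_j'$ after the booking, so joining removes a slot. If $i\ne j$, her two choices imply almost surely that $W'_j-V_j>W'_i-V_i\ge0$, and joining again removes a slot.

Hence $\Delta$ increases only when a patient finds an idle doctor, and then by at most one. It decreases at each omitted patient with $0<V_j<W'_j$. Let $n_0$ and $n_1$ be the expected numbers of patients in $[0,T]$ with $V_j=0$ and with $0<V_j<W'_j$. Since omission is independent and $\Delta(T)\ge0$, we have $qn_1\le n_0$. So $n_0+n_1\le2n_0/q$.

It remains to bound $n_0$. The patients waiting at $i$ start their consultations at distinct slots in $(t,t+V_i)$. Their number is at most $2\mu_iW_i(t)+\sup_{z\ge0}(\#\{\text{slots in }(t,t+z]\}-2\mu_iz)$, which has bounded mean by Theorem \ref{thm:law}. The expected number of departures is therefore $\Lambda T-O(1)$. If $\tau_i$ is the expected fraction of $[0,T]$ during which facility $i$ has an idle doctor, it follows that
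\[
\sum_i\mu_i\tau_i\le s\sigma\Lambda+o(1).
\]
Let $\Lambda_i=\sum_{k:\,i\in A_k}\lambda_k$, so that $\sum_i\Lambda_i\le D\Lambda$. Consultations at $i$ start at an average rate of at most $\mu_i+o(1)$. By Cauchy--Schwarz,
\[
\frac{n_0}{T}\le\sum_i\min\{\Lambda_i\tau_i,\mu_i\}+o(1)\le\sum_i\sqrt{\Lambda_i\,\mu_i\tau_i}+o(1)\le\Lambda\sqrt{Ds\sigma}+o(1).
\]
In the homogeneous case $\Lambda_i\le D\mu_i$, and $n_0/T\le\sum_i\Lambda_i\tau_i\le Ds\sigma\Lambda+o(1)$.
\end{proof}

\noindent{\bf Conventions.} Choose the unit of time so that $\alpha\lambda=1$, and write $\alpha=\eta$ and $\lambda=1/\eta$. High volume means small $\eta$. The positive constants $c,C$ depend only on $D$ and may change from line to line. The vector $W$, without a time argument, has density $f$. For $v\in\RR^n$ put
\[
|v|_k=\max_{A_k}v-\min_{A_k}v,\qquad\cE_k(v)=\lambda_k\alpha_k\Var_{p^k}(v),\qquad\cE=\sum_k\cE_k .
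\]
By (P2), $c|v|_k^2\le\cE_k(v)\le C|v|_k^2$. We have $\partial_v^2S_k(w)=\lambda_k\alpha_k\Var_{\pi^k(w)}(v)$. The ratios $\pi_i^k(w)/p_i^k$ lie between $e^{-D\eta|w|_k}$ and $\min\{D,e^{D\eta|w|_k}\}$. Since a variance is a minimal mean square deviation,
\begin{equation}\label{hess}
e^{-D\eta|w|_k}\,\cE_k(v)\le\partial_v^2S_k(w)\le\min\{D,e^{D\eta|w|_k}\}\,\cE_k(v).
\end{equation}
Let $B_k(w,w')=S_k(w')-S_k(w)-\nabla S_k(w)\cdot(w'-w)$. The sum $B=\sum_kB_k$ is the corresponding remainder for $\Psi$. Taylor's formula, \eqref{hess}, and the inequality $\int_0^1(1-t)e^{-at}dt\ge1/(2+a)$ for $a\ge0$ give
\begin{equation}\label{breg}
B_k(w,w+v)\ge e^{-D\eta|w|_k}\,\frac{\cE_k(v)}{2+D\eta|v|_k}.
\end{equation}

Let $\varepsilon_i$ be the integral of $f$ over the face $\{w_i=0\}$ of $\RR^n_+$, which is the rate of lost slots at $i$. Integrating $\partial_if$ gives $\varepsilon_i=\EE\,\partial_i\Psi(W)=\mu_i-\EE x_i(W)$. In particular $\sum_i\varepsilon_i=\sigma\Lambda$. The next lemma relates lost slots to waits.

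\begin{lemma}\label{lem:wall}
Let $\emptyset\ne Q\subseteq I$, let $v\in\RR^n_+\setminus\{0\}$, and put $M(w)=\min_{i:\,v_i>0}w_i/v_i$.
\begin{itemize}
\item[(i)] $\PP(\min_QW>1)\le\exp(-\sum_{i\in Q}\varepsilon_i)$.
\item[(ii)] $\PP(\partial_v\Psi(W)<-a)\le D\,\cE(v)/a^2$ for $a>0$.
\item[(iii)] Suppose that at every $w$ in a set $E$ the minimum $M$ is attained in $Q$, that $M\le b$, and that $\Psi(w-Mv)-\Psi(w)\le a$. Then $\PP(W\in E)\le b\,e^a\sum_{i\in Q}v_i\varepsilon_i$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $t\mapsto\PP(\min_QW>t)=\int_{\RR_+^n}f(w+t\mathbf 1_Q)\,dw$ is log-concave on $[0,\infty)$. At $t=0$ it has value $1$ and derivative $-\sum_Q\varepsilon_i$. This proves (i).

Almost every $w\in\RR_+^n$ has a unique representation $w=z+tv$, with $t=M(w)$ and $z$ in a face $\{z_i=0\}$ for which $v_i>0$. In these coordinates $dw=v_i\,dz\,dt$. On $E$ we have $f(w)\le e^af(z)$ and $t\le b$, which proves (iii).

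For (ii), let $\psi(t)=\Psi(z+tv)$ attain its minimum over $t\ge0$ at $t_0$. The derivative $\psi'$ can be negative only on $[0,t_0)$. If $t_0>0$, integration by parts and \eqref{hess} give
\[
\int_0^{t_0}(\psi')^2e^{-\psi}=\psi'(0)e^{-\psi(0)}+\int_0^{t_0}\psi''e^{-\psi}\le D\,\cE(v)\int_0^\infty e^{-\psi}.
\]
Integrate over $z$ and apply Markov's inequality.
\end{proof}

Call $\mu$ \emph{balanced} if all the means $\EE W_i$ are equal, and then denote their value by $h$.

\begin{lemma}\label{lem:local}
If $\mu$ is balanced and $\eta\le1$, then $\EE e^{c|W|_k}\le2$ for every $k$. Consequently, for $\eta\le c$,
\begin{equation}\label{env}
\EE|W|_k\le C,\qquad\EE e^{D\eta|W|_k}\le1+C\eta,\qquad\EE e^{4D\eta|W|_k}\le2 .
\end{equation}
\end{lemma}

\begin{proof}
The vector $X=(W_i)_{i\in A_k}$ has a density $e^{-\psi}$, and $\psi-S_k$ is convex by Pr\'ekopa--Leindler. Let $m=\EE X=h\mathbf 1$. By convexity of $\psi$ and Jensen's inequality,
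\[
2^{|A_k|}=\int e^{-\psi((x+m)/2)}dx\ge\EE\,e^{(\psi(X)-\psi(m))/2}\ge e^{(\EE\psi(X)-\psi(m))/2}.
\]
Jensen's inequality for $\psi-S_k$ now gives
\[
\EE B_k(h\mathbf 1,W)=\EE S_k(W)-S_k(h\mathbf 1)\le\EE\psi(X)-\psi(m)\le2D.
\]
By \eqref{breg}, $\EE\big[|W|_k^2/(2+D|W|_k)\big]\le C$, and so $\EE|W|_k\le C$. Borell's inequality gives the exponential moment, and \eqref{env} follows by H\"older's inequality.
\end{proof}

An \emph{$r$-block} is the set of facilities in a rectangle of cells whose sides lie in $[r,2r]$. We write $\bar v_Q$ for the average of $v$ over $Q$. The next lemma bounds the electrical resistance between a facility and a block that contains it.

\begin{lemma}\label{lem:flow}
Let $Q$ be an $r$-block, $r\ge2$, and $y\in Q$. There are linear forms $\ell_k$ and numbers $\theta_k\ge0$ such that
\[
\bar v_Q-v_y=\sum_k\ell_k(v),\quad|\ell_k(v)|\le\theta_k\sqrt{\cE_k(v)},\quad\sum_k\theta_k^2\le g\ln r+C,\quad\sum_k\theta_k^4\le C .
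\]
In general $g$ is a constant that depends only on $D$. In a homogeneous city with $L\ge C$ one can take $g=1/(2\pi\kappa)$, and $c\le g\le C$.
\end{lemma}

\begin{proof}
For the general case we use the method of random paths \cite{lyons}. Choose a facility $y'\in Q$ uniformly. Join the cell of $y$ to that of $y'$ by a monotone grid path in the rectangle that stays within distance $2$ of the straight segment. A cell $z$ at distance $d\ge1$ from $y$ in the rectangle can be visited only if the direction of $y'$ lies in an angle of size $C/d$. So $z$ is visited with probability $P_z\le C/(1+d)$.

Pick one facility in each visited cell and connect $y$, these facilities and $y'$ by the chains of (P3). This writes $v_{y'}-v_y$ as a sum of differences within choice sets. Let $\ell_k(v)$ be the expected sum of the differences taken within $A_k$. We may take for $\theta_k$ a constant times the sum of $P_z$ over the cells within distance $C$ of $A_k$. Then $\sum\theta_k^2\le C\sum P_z^2\le C\ln r$ and $\sum\theta_k^4\le C\sum P_z^4\le C$.

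In a homogeneous city $\cE(v)=v\cdot Hv$, where $H$ is a convolution with symbol
\[
\widehat H(\omega)=\sum_a\lambda_a\alpha_a\sum_{z,z'}p^a_zp^a_{z'}\big(1-\cos(\omega\cdot(z-z'))\big)=\omega\cdot\Gamma\omega+O(|\omega|^4).
\]
For $L\ge C$ the chains of (P3) lift to $\ZZ^2$. So each unit vector is a sum of at most $D$ of the differences $z-z'$, and $\widehat H(\omega)\ge c|\omega|^2$ on $[-\pi,\pi]^2$. The eigenvalues of $\Gamma$ therefore lie in $[c,C]$.

Let $m=\mathbf 1_Q/|Q|-\mathbf 1_{\{y\}}$ and solve $H\phi=m$. Take $\ell_k(v)=\lambda_k\alpha_k\Cov_{p^k}(\phi,v)$ and $\theta_k^2=\cE_k(\phi)$. Then $\sum_k\ell_k(v)=m\cdot v$, and
\[
\sum_k\theta_k^2=\frac1{L^2}\sum_{\omega\ne0}\frac{|\widehat m(\omega)|^2}{\widehat H(\omega)},\qquad
|\widehat m(\omega)|\le\min\Big\{2,\ Cr|\omega|,\ 1+\frac C{r|\omega|}\Big\},
\]
where $\omega$ ranges over $(2\pi/L)\ZZ^2\cap(-\pi,\pi]^2$. The terms with $|\omega|\le1/r$ contribute at most $C$. Each other term is at most $1/(\omega\cdot\Gamma\omega)+C+C/(r|\omega|^3)$. Comparing sums with integrals gives
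\[
\sum_k\theta_k^2\le\frac1{4\pi^2}\int_{1/r\le|\omega|\le1}\frac{d\omega}{\omega\cdot\Gamma\omega}+C=\frac{\ln r}{2\pi\sqrt{\det\Gamma}}+C .
\]
Finally, the discrete gradient $\nabla\phi$ has Fourier transform bounded by $C/|\omega|$. The Hausdorff--Young inequality gives
$\sum_k\theta_k^4\le C\|\nabla\phi\|_4^4\le C\big(L^{-2}\sum_{\omega\ne0}|\omega|^{-4/3}\big)^3\le C$.
\end{proof}

Below, $g$ is the constant of Lemma \ref{lem:flow}, with $g=1/(2\pi\kappa)$ in the homogeneous case. The condition $L\ge C$ will always follow from $n\ge1/(1-\rho)$.

\begin{lemma}\label{lem:tail}
For $a>0$ and $\delta\in(0,1)$ there are $\eta_0,r_0>0$, depending only on $D,a,\delta$, with the following property. If $\mu$ is balanced, $\eta\le\eta_0$, $r\ge r_0$, and $y$ lies in an $r$-block $Q$, then for either sign
\[
\PP\big(\pm(\bar W_Q-W_y)\ge a\sqrt g\,\ln r\big)\le r^{-(1-\delta)a^2/2}.
\]
\end{lemma}

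\begin{proof}
\emph{Step 1.} We claim that if $B(w,w')\ge b$ for all $w\in E$ and $w'\in E'$, then
\begin{equation}\label{sets}
\PP(W\in E')\le\exp\big(-b\,\PP(W\in E)\big).
\end{equation}
This is a form of the transport inequality of \cite{bobkov,cordero}, and we follow the method of \cite{bobkov}. We may assume that $b>0$ and that $E,E'$ are compact. Fix $b'<b$. The quantity
$(1-\tau)\Psi(w)+\tau\Psi(w')-\Psi((1-\tau)w+\tau w')$
is nonnegative. On $E\times E'$ it equals $\tau B(w,w')+O(\tau^2)$, which is at least $\tau b'$ for small $\tau$. Pr\'ekopa--Leindler thus applies to $F=f\exp(\frac{\tau b'}{1-\tau}\mathbf 1_E)$, $G=f\mathbf 1_{E'}$ and $H=f$, where $f=0$ outside $\RR_+^n$. Together with Jensen's inequality it gives $1\ge e^{\tau b'\PP(W\in E)}\,\PP(W\in E')^\tau$. Let $b'\uparrow b$.

\emph{Step 2.} Write $\ell(v)=\pm(\bar v_Q-v_y)$, $R=g\ln r+C\ge\max\{1,\sum\theta_k^2\}$ and $\gamma_k(w)=e^{D\eta|w|_k}$. Fix $\beta\in(0,1/4]$ and define
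\[
G_0=\Big\{w:\ \sum_k\gamma_k\theta_k^2\le(1+\beta)R,\quad\max_k\gamma_k\theta_k\le\eta^{-1/2}\Big\}.
\]
Apply Markov's inequality to $\sum(\gamma_k-1)\theta_k^2$ and to $\sum\gamma_k^4\theta_k^4$. By \eqref{env}, $\PP(W\notin G_0)\le C\eta/\beta+C\eta^2\le\beta$ for small $\eta$.

Let $w\in G_0$ and $0<t\le\max\{1,a/\sqrt g\}$. Put $z=\sqrt{\cE_k(w'-w)}$, so that $D|w'-w|_k\le C_1z$ with $C_1=C_1(D)$. For small $\eta$ we have $C_1\eta t\theta_k\le\beta/\gamma_k$ for all $k$. Then \eqref{breg} gives
\[
t\theta_kz-B_k(w,w')\le\frac{2t\theta_kz-(1-\beta)z^2/\gamma_k}{2+C_1\eta z}\le\frac{t^2\gamma_k\theta_k^2}{2(1-\beta)} .
\]
Summing over $k$ yields $B(w,w')\ge t\,\ell(w'-w)-\frac{1+\beta}{2(1-\beta)}t^2R$. Apply \eqref{sets} to $E=G_0\cap\{\ell\le m\}$ and $E'=\{\ell\ge m+x\}$. For all real $m$ and $x\ge0$ we get
\begin{equation}\label{dev}
\PP(\ell(W)\ge m+x)\le\exp\Big(-\PP(W\in E)\Big[tx-\frac{1+\beta}{2(1-\beta)}\,t^2R\Big]\Big).
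\end{equation}

\emph{Step 3.} First let $m$ be a median of $\ell(W)$ and $t=R^{-1/2}$. Then $\PP(W\in E)\ge1/4$, and \eqref{dev} for both signs gives $\EE|\ell(W)-m|\le C\sqrt R$. Balance gives $\EE\ell(W)=0$, so $\EE|\ell(W)|\le C\sqrt R$.

Now take $m=\beta a\sqrt g\ln r$, $x=(1-\beta)a\sqrt g\ln r$ and $t=a/\sqrt g$. For large $r$, Markov's inequality gives $\PP(W\in E)\ge1-2\beta$. The exponent in \eqref{dev} is then at most $-(1-C\beta)\frac{a^2}2\ln r$. Choose $\beta$ so that $C\beta\le\delta$.
\end{proof}

An $r$-block has at most $4Dr^2$ facilities. Take $a=2+2\delta$ in Lemma \ref{lem:tail}, with a smaller error in place of $\delta$, and use a union bound. For balanced $\mu$, small $\eta$ and large $r$, in terms of $D$ and $\delta$, we get
\begin{equation}\label{osc}
\PP\big(\bar W_Q-\min_QW\ge(2+2\delta)\sqrt g\,\ln r\big)\le r^{-\delta}.
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm:order}(a) and of the upper bound in Theorem \ref{thm:sharp}]
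The admissible allocations with total $\Lambda/\rho$ form a bounded, relatively open polytope, which contains $x(0)/\rho$. By Theorem \ref{thm:law} and Fatou's lemma, $Z$ tends to infinity at its boundary, so a minimizer exists. Since $\partial\ln Z/\partial\mu_i=-\EE W_i$, every minimizer is balanced. In a homogeneous city $x(0)/\rho$ is the equal allocation, and it is balanced by symmetry.

Let $r=\lfloor(D(1-\rho))^{-1/2}\rfloor$, which is large when $\rho$ is close to one. Since $DL^2\ge n\ge1/(1-\rho)$, we have $r\le L$. The city can thus be partitioned into $r$-blocks, whose number is at most $L^2/r^2\le4D(1-\rho)n$. By (P1) and (P2),
\[
\sum_i\varepsilon_i=\sigma\Lambda\ge\frac{(1-\rho)\,n}{D^2\eta}.
\]
For small $\eta$, some block $Q$ therefore has $\sum_Q\varepsilon_i\ge2$. Lemma \ref{lem:wall}(i) gives $\PP(\min_QW>1)\le e^{-2}$, and Gr\"unbaum's inequality gives $\PP(\bar W_Q\ge h)\ge e^{-1}$. For large $r$ we have $e^{-1}>e^{-2}+r^{-\delta}$, and so \eqref{osc} implies
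\[
h\le1+(2+2\delta)\sqrt g\,\ln r\le1+(1+\delta)\sqrt g\,\ln\frac1{1-\rho}.
\]
A patient of type $k$ waits at most $\max_{A_k}V(t)$. By Theorem \ref{thm:law} and \eqref{env}, this has mean at most $\EE\max_{A_k}W\le h+C$. Taking $\delta=1/2$ proves Theorem \ref{thm:order}(a). Taking $g=1/(2\pi\kappa)$ and halving $\delta$ proves the upper bound in Theorem \ref{thm:sharp}.
\end{proof}

In the rest of the appendix, limits as $\sigma\to0$ are taken with $D$, $\delta$, $s$ and $\eta$ fixed. They are uniform over cities and allocations.

\begin{lemma}\label{lem:crude}
For admissible $\mu$, balanced or not,
\[
\sum_k\frac{\lambda_k}\Lambda\,\PP\Big(\min_{A_k}W\le c\ln\frac1\sigma\Big)\longrightarrow0\qquad(\sigma\to0).
\]
\end{lemma}

\begin{proof}
Let $r\ge2$. Fix a facility in $A_k$, and let $d_i$ be its distance to $i$. Put $v_i^k=1$ if $d_i\le D$, and $v_i^k=(1-\ln(d_i/D)/\ln r)^+$ otherwise. On a choice set at distance $d$ this vector varies by at most $C/((1+d)\ln r)$. Hence $\cE(v^k)\le C/\ln r$.

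Apply Lemma \ref{lem:wall} with $v=v^k$. Since $v=1$ on $A_k$, we have $M\le\min_{A_k}W$. If $\min_{A_k}W\le\ln r$ and $\partial_v\Psi(W)\ge-1$, then \eqref{hess} gives
\[
\Psi(W-Mv)-\Psi(W)\le M+\tfrac12DM^2\cE(v)\le C_2\ln r,
\]
with $C_2=C_2(D)$. Parts (ii) and (iii), with $Q=I$, yield
\[
\PP\big(\min_{A_k}W\le\ln r\big)\le\frac C{\ln r}+r^{C_2}\ln r\sum_iv_i^k\varepsilon_i .
\]
Each facility lies in the support of at most $Cr^2$ of the vectors $v^k$. The weighted average over $k$ is therefore at most $C/\ln r+Cr^{C_2+2}(\ln r)\,\sigma/\eta$. Take $r=\sigma^{-1/(C_2+3)}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:order}(b)]
Apply Lemma \ref{lem:reverse} with $q=\sigma^{1/3}$. For small $\sigma$ the thinned system $W'$ is a planar city with parameters $(2D,\lambda,\alpha)$. The allocation $\mu$ is admissible for it, and its relative spare capacity is $\sigma'=(\sigma+q)/(1-q)\le4q$.

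By Lemma \ref{lem:reverse}, all but a vanishing long-run fraction of patients wait at least $\min_{A_k}W'$, where $k$ is their type. By Lemma \ref{lem:crude} and the convergence in Theorem \ref{thm:law}, this minimum exceeds $c\ln(1/\sigma')$ for all but a vanishing fraction. Hence $\underline w\ge c\ln\frac1{1-\rho}$ when $\rho$ is close to one.
\end{proof}

Lemma \ref{lem:crude} loses a constant because it counts the lost slots on the whole support of $v$. To remove this loss, we use the upper bound \eqref{osc} to force the minimum $M$ to be attained near the centre.

\begin{lemma}\label{lem:sharp}
Let $\delta\in(0,1)$, and let $\eta$ be small in terms of $D$ and $\delta$. Consider a homogeneous city with equal capacities and $n\ge1/\sigma$. If $\sigma$ is small enough, then $h\ge(1-\delta)\sqrt g\,\ln(1/\sigma)$.
\end{lemma}

\begin{proof}
It suffices to prove the bound with $C\delta$ in place of $\delta$. By Lemma \ref{lem:crude}, $h\to\infty$ as $\sigma\to0$. Define $r$ by
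\[
h=(2+4\delta)\sqrt g\,\ln r .
\]
Let $c_0=c_0(D)$ be a small constant. If $r\ge c_0L$, then $h\ge\sqrt g\ln n-C$ and we are done. So assume $r<c_0L$, which lets all the sets below fit in the torus.

Place the origin at a facility $o$, and set
\[
\|y\|=(y\cdot\Gamma^{-1}y)^{1/2},\qquad v_y=\Big(1-\frac{\ln(1+\|y\|)}{\ln r}\Big)^+ .
\]
Then $|v|_k\le C/\ln r$ for all $k$. By Taylor expansion, the patterns translated to $y$ contribute $(1+\|y\|)^{-2}+O((1+\|y\|)^{-3})$ to the energy $\cE$ of $\ln(1+\|\cdot\|)$. Taking positive parts does not increase variances. Summing over $\|y\|\le r+C$ gives
\begin{equation}\label{energy}
\cE(v)\le\frac{2\pi\sqrt{\det\Gamma}\,\ln r+C}{(\ln r)^2}\le\frac{1+\delta}{g\ln r}
\end{equation}
for large $r$. Consider four events.

\smallskip
(E1) $h\le W_o\le(1+\delta)h$. The function $G(t)=\PP(W_o>t)$ is log-concave with $G(0)=1$, so $G((1+\delta)h)\le G(h)^{1+\delta}$. By Gr\"unbaum's inequality, (E1) has probability at least $e^{-1}(1-(1-e^{-1})^\delta)\ge\delta/8$.

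\smallskip
(E2) $W_o-W_y<(2+4\delta)\sqrt g\,\ln\|y\|$ whenever $r_1\le\|y\|\le r$. Let $Q_j$ be a square of side $2^j+1\le L$ centred at $o$. By Lemma \ref{lem:tail} with $a=\delta$ and by \eqref{osc}, for large $j$ we have
\[
W_o-\min_{Q_j}W=(W_o-\bar W_{Q_j})+(\bar W_{Q_j}-\min_{Q_j}W)<(2+3\delta)\sqrt g\,\ln2^j,
\]
except with probability at most $2^{-\delta^2j/4}+2^{-\delta j}$. These probabilities are summable. Each $y$ in question lies in some $Q_j$ with $c\|y\|\le2^j\le C\|y\|$. So we can fix $r_1=r_1(D,\delta)$ such that (E2) fails with probability at most $\delta/32$.

\smallskip
(E3) $\partial_v\Psi(W)\ge-\delta$. By Lemma \ref{lem:wall}(ii) and \eqref{energy}, this fails with probability at most $\delta/32$ for large $r$.

\smallskip
(E4) $\sum_ke^{D\eta|W|_k}\cE_k(v)\le(1+\delta)\cE(v)$. By \eqref{env} and Markov's inequality, this fails with probability at most $C\eta/\delta\le\delta/32$.

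\smallskip
The intersection $E$ of these events has probability at least $\delta/32$. On $E$, every $y$ with $\|y\|\ge r_1$ and $v_y>0$ satisfies
\[
W_y>W_o-h\,\frac{\ln\|y\|}{\ln r}\ge W_o\Big(1-\frac{\ln\|y\|}{\ln r}\Big)\ge W_ov_y .
\]
Since $v_o=1$, the minimum $M$ is attained in $Q=\{y:\|y\|<r_1\}$, and $M\le(1+\delta)h$. In particular $M|v|_k\le C$. By \eqref{hess}, (E3), (E4) and \eqref{energy},
\[
\Psi(W-Mv)-\Psi(W)\le\delta M+\tfrac12M^2e^{C\eta}(1+\delta)\,\cE(v)\le(1+C\delta)\frac h{\sqrt g}.
\]
By symmetry $\varepsilon_i=\sigma\Lambda/n\le C\sigma/\eta$. Lemma \ref{lem:wall}(iii) now gives
\[
\frac\delta{32}\le Cr_1^2\,h\,\frac\sigma\eta\,\exp\Big((1+C\delta)\frac h{\sqrt g}\Big).
\]
Take logarithms. Since $h\to\infty$ while $r_1$, $\eta$ and $\delta$ are fixed, $\ln(1/\sigma)\le(1+C\delta)h/\sqrt g$ for small $\sigma$, with a larger $C$.
\end{proof}

\begin{proof}[\bf Proof of the lower bound in Theorem \ref{thm:sharp}]
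Apply the homogeneous case of Lemma \ref{lem:reverse} with $q=\sigma^{1-\delta}$. The long-run fraction of patients who wait less than $\min_{A_k}W'$ is at most $2Ds\sigma^\delta$.

For small $\sigma$ the thinned city is homogeneous with parameters $(2D,\lambda,\alpha)$. Its constant is $g'=g/(1-q)\ge g$, and its relative spare capacity satisfies $\sigma\le\sigma'\le4q$. In particular $n\ge1/\sigma'$. By Lemma \ref{lem:sharp}, its stationary mean wait satisfies
\[
h'\ge(1-\delta)\sqrt g\,\ln\frac1{4\sigma^{1-\delta}} .
\]
By Theorem \ref{thm:law} and \eqref{env}, $\liminf_{t\to\infty}\EE\min_{A_k}W'(t)\ge h'-C$. By Theorem \ref{thm:law} and Borell's inequality, the second moment of $\min_{A_k}W'(t)$ is at most $C(h')^2$ for all $t$. Cauchy--Schwarz therefore gives
\[
\underline w\ge h'-C-Ch'\sqrt{2Ds\sigma^\delta}\ge(1-3\delta)\sqrt g\,\ln\frac1{1-\rho}
\]
for $\rho$ close to one. Replace $\delta$ by $\delta/3$ and recall that $g=1/(2\pi\kappa)$.
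\end{proof}

\end{document}
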